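# HOW FAR CAN NON-PARAMETRIC REGRESSION AMONG FACTOR SCORES BE IMPROVED? SHARP BOUNDS FOR LINEAR SCORES AND IDENTIFICATION WITHOUT FACTOR DETERMINACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grønneberg and Irmer (2024) justified regression among Bartlett factor scores as an approximation to the trend between latent variables. They left open whether treating the score error as normal improves the approximation. We consider a linear factor model with known loadings and error variances, independent errors with $2+\delta$ bounded moments, and a Hölder smooth latent structure. For every conditionally unbiased linear score of the predictor's measurements and every sample size, we determine up to constants the smallest worst-case error with which the trend at a point can be recovered from the scores. Normal de-convolution with a frequency cut-off attains it.

Suppose the errors have three bounded moments. With three derivatives and $d$ comparably informative measurements, de-convolution lowers the population error from order $d^{-1}$ to order $d^{-2}$, and no method based on such a score does better. For one factor with standardized loadings $a_j$, some score identifies the trend asymptotically if and only if $\sum|a_j|^{3/2}=\infty$, while the Bartlett score requires $\sum a_j^2=\infty$. The trend can therefore be identified from a score whose reliability tends to zero. For bounded positive loadings, the exponent becomes $4/3$ when the standardized errors share one distribution with four moments, and $1$ when all measurements are available separately.

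## 1. Introduction

In a structural equation model, the trend of a latent response $\eta$ in a latent predictor $\xi$ is $H(x)=\mathbb E[\eta\mid\xi=x]$. A simple way to inspect it is to smooth a scatter plot of factor scores. Grønneberg and Irmer (2024), henceforth GI, studied the population version of this procedure for Bartlett (1937) scores as the number of measurements of $\xi$ grows. They also proved that the score error is asymptotically normal. Whether de-convolving this normal distribution gives a better approximation to $H$ was left open (their Section 2.2 and Appendix E.3).

We ask how well $H$ can be recovered from linear factor scores by any method and with any weights. To describe the answer, consider one factor. Divide each centered measurement by its error standard deviation, so that
$$x_j=a_j\xi+e_j,\qquad j=1,\dots,d.$$
The $a_j$ are known. The $e_j$ are independent with variance one and bounded third absolute moments, and are otherwise unknown. A score $\sum w_jx_j$ with $\sum w_ja_j=1$ has error $r=\sum w_je_j$.

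Loosely speaking, the logarithm of the characteristic function of $r$ differs from that of a normal variable by at most a multiple of $|t|^3\sum|w_j|^3$. Normal de-convolution is thus accurate up to the frequency $(\sum|w_j|^3)^{-1/3}$, however large the variance $\sum w_j^2$ is. Our main result shows that, over Hölder classes, no method gets further. The variance of the score error determines how many persons are needed, while the sum of absolute cubes determines what an unlimited number of persons can reveal.

The Bartlett weights $w_j\propto a_j$ minimize the variance. For positive loadings, the weights $w_j\propto\sqrt{a_j}$ minimize the sum of absolute cubes, and they can identify $H$ when the Bartlett score cannot. Table 1 summarizes the consequences.

**TABLE 1.** Worst-case population error for one factor

| Information and method | Errors | Error tends to zero exactly when | Order for equal loadings |
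|---|---|---|---|
| Best linear score, no correction | (a) | $\sum a_j^2=\infty$ | $d^{-\min(\beta,2)/2}$ |
| Bartlett score, best method | (a) | $\sum a_j^2=\infty$ | $d^{-2\min(\beta,3)/3}$ |
| Best linear score, best method | (a) | $\sum a_j^{3/2}=\infty$ | $d^{-2\min(\beta,3)/3}$ |
| Best linear score, best method | (b) | $\sum a_j^{4/3}=\infty$ | $d^{-3\min(\beta,4)/4}$ |
| All measurements, best method | (a) or (b) | $\sum a_j=\infty$ | $d^{-\beta}$ |

*Note.* The loadings are positive and bounded, and $\beta$ is the smoothness in Assumption 1. (a) = Assumption 2 with three moments. (b) = Assumption 3, a common unknown distribution with four moments.

### 1.1. Regression with Approximately Normal Measurement Error, a Literature Review and an Overview of the Contributions

The condition $\sum a_j^2=\infty$ is the classical condition for factor determinacy, that is, for mean square convergence of the scores (Guttman, 1955; Krijnen, 2006; Schneeweiss & Mathes, 1995). The argument of GI passes through this convergence. Song and Hong (2026) bound how much of a nonlinear signal can be predicted from a linear score in terms of its determinacy. Their bound concerns prediction for individuals, and does not limit identification of the function $H$.

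Our estimator is the de-convolution estimator of Stefanski and Carroll (1990) and Fan and Truong (1993), used with a normal distribution that is in general wrong. For a known error distribution, lower bounds go back to Carroll and Hall (1988). Small errors of known distribution are treated by Fan (1992), Delaigle (2008), and Durot and Mukherjee (2024). The sampling term in our bound follows the methods of this literature. Meister (2004) studies the effect of a wrong error density on a de-convolution estimator.

The closest results on unknown error distributions are expansions in a small error standard deviation $\sigma$ (Carroll & Hall, 2004; Chesher, 1991). Evdokimov and Zeleneev (2024) reduce the bias of a regression function from $O(\sigma^2)$ to $O(\sigma^3)$, or to $O(\sigma^4)$ without skewness. Jochmans and Weidner (2019) obtain a similar correction for distribution functions. With enough moments and derivatives, such expansions already suggest an upper bound of order $d^{-2}$ for an average of $d$ errors. They do not give a matching lower bound, and they require $\sigma\to0$.

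We give matching bounds for arbitrary weights, any smoothness and any fixed number of factors, with cross-loadings and with no restriction on $\sigma$. This uniformity lets us optimize over the weights. To our knowledge, the resulting criteria with exponents $3/2$ and $4/3$ are new.

When the measurements are available separately, $H$ is exactly identified under conditions on characteristic functions (Evdokimov & White, 2012; Kelava, Kohler, Krzyżak, & Schaffland, 2017; Kotlarski, 1967). For the latent density, light tails can replace these conditions (Capitao-Miniconi, Gassiat, & Lehéricy, 2024). We assume neither. The last row of Table 1 comes from a quantitative use of Kotlarski's argument and of the known failure of de-convolution when a characteristic function vanishes on an interval (Devroye, 1989). For equal loadings, it parallels the $1/d$ resolution obtainable from $d$ binary trials (Tian, Kong, & Valiant, 2017).

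### 1.2. The Structure of the Paper

Section 2 treats a given linear score and contains the main result, Proposition 2. Section 3 optimizes over the weights and compares scores with the full data. Section 4 gives two examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Recovering $H$ from a Given Linear Factor Score

Let $\xi$ have dimension $p$. Since $H$ is defined coordinate-wise, we take $\eta$ to be univariate. The standardized measurements of $\xi$ are
$$x_j=a_j'\xi+e_j,\qquad j=1,\dots,d,$$
where the known vectors $a_j$ span $\mathbb R^p$. A measurement with loading vector $\lambda_j$ and error variance $\psi_j$ has $a_j=\lambda_j/\sqrt{\psi_j}$.

The score for the response is $Y=\eta+r_\eta$. Its error has a fixed distribution with mean zero and variance at most $M$, and is independent of everything else. We allow $r_\eta=0$, so our lower bounds hold however well $\eta$ is measured.

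A *linear score* is given by vectors $w_1,\dots,w_d\in\mathbb R^p$ with $\sum_jw_ja_j'=I_p$. It equals
$$S=\sum_jw_jx_j=\xi+r,\qquad r=\sum_jw_je_j.$$
These are the scores obtained from the block diagonal left inverses in Lemma 3 of GI. The Bartlett score has $w_j=(\sum_ia_ia_i')^{-1}a_j$. With $|\cdot|$ the Euclidean norm, write
$$V=\sum_jw_jw_j',\qquad \sigma^2=\lambda_{\max}(V),\qquad h_q=\Big(\sum_j|w_j|^q\Big)^{1/q}.$$

For $s>0$, let $k=\lceil s\rceil-1$. Let $[u]_s$ be the largest Hölder constant, with exponent $s-k$, of the $k$'th order partial derivatives of $u$. Let $\|u\|_{C^s}$ be $[u]_s$ plus the largest supremum norm of a partial derivative of order at most $k$. Fix $\beta>0$.

**Assumption 1.** Suppose

1. $(\xi,\eta)$ has mean zero and $\mathbb E|\xi|^2+\mathbb E\eta^2\le M$.
2. $\xi$ has a density $f$ with $f(0)\ge1/M$, and $f(x)\mathbb E[\eta^2\mid\xi=x]\le M$.
3. $f$ and $g=Hf$ satisfy $\|f\|_{C^\beta},\|g\|_{C^\beta}\le M$.

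For a suitable $M$, this covers a normal factor with a polynomial trend and a homoskedastic residual.

**Assumption 2.** Suppose, for a given $q\in(2,3]$, that $e_1,\dots,e_d$ and $(\xi,\eta)$ are independent, and that $\mathbb Ee_j=0$, $\mathbb Ee_j^2=1$ and $\mathbb E|e_j|^q\le M$.

The conditions under which GI prove asymptotic normality imply Assumption 2 with $q=\min(2+\delta,3)$.

Throughout, $M$ exceeds a constant depending only on $p$ and $\beta$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $p,\beta,q,M$ unless stated otherwise. In particular, they do not depend on $n$, $d$, the loadings or the weights.

We study the minimax risk
$$R_n(w)=\inf_{\hat H}\ \sup\ \mathbb E|\hat H-H(0)|.$$
The supremum is over all models satisfying Assumptions 1 and 2. The infimum is over all estimators based on $n$ independent copies of $(S,Y)$. For $n=\infty$, an estimator is any functional of the distribution of $(S,Y)$. We say that $H$ is *asymptotically identified* from a sequence of scores if $R_\infty\to0$ along the sequence.

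### 2.1. Approximating $r$ by Zero

Smoothing the scatter plot estimates $H_w(x)=\mathbb E[Y\mid S=x]=\mathbb Eg(x-r)/\mathbb Ef(x-r)$. Let $\operatorname{Bias}(w)$ be the supremum over all models of $\min\{1,|H_w(0)-H(0)|\}$, read as one if the denominator vanishes. The following bound is our benchmark.

**Proposition 1.** *Under Assumptions 1 and 2, $\operatorname{Bias}(w)\asymp\min(1,\sigma)^{\min(\beta,2)}$.*

*Proof.* See Section A.3. □

### 2.2. Approximating $r$ by a Normal, and a Matching Lower Bound

Write $\mathcal Fu(t)=\int e^{it'x}u(x)\,dx$. Fix a smooth even function $0\le\chi\le1$ that equals one for $|t|\le1/2$ and zero for $|t|\ge1$. Define the kernels $K_T$ and $K_T^V$ by
$$\mathcal FK_T(t)=\chi(t/T),\qquad \mathcal FK^V_T(t)=\chi(t/T)\,e^{t'Vt/2}.$$
Let $T_n$ solve $T^{2\beta+p}e^{\sigma^2T^2}=n$, with $T_\infty=\infty$. For $T=\min(T_n,1/h_q)$, put
$$\hat f=\frac1n\sum_{i=1}^nK_T^V(S_i),\qquad \hat g=\frac1n\sum_{i=1}^nY_iK_T^V(S_i),\qquad \hat H=\frac{\hat g}{\max(\hat f,1/M)}.\tag{1}$$
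For $n=\infty$, the averages are replaced by expectations. If $T<1$, we set $\hat H=0$. Finally, let
$$G_n(\sigma)=n^{-\beta/(2\beta+p)}+\left(\frac{\sigma^2}{\log(e+n\sigma^{2\beta+p})}\right)^{\beta/2},\qquad G_\infty(\sigma)=0.$$

**Proposition 2.** *Under Assumptions 1 and 2, the following hold for every $d$ and every linear score.*

1. *For every $n\in\{1,2,\dots,\infty\}$,*
$$R_n(w)\asymp\min\big\{1,\ G_n(\sigma)+h_q^{\min(\beta,q)}\big\},$$
*and the estimator (1) attains this order.*
2. *There are two models with the same distribution of $(S,Y)$, and the same covariance matrix of $(x_1,\dots,x_d,Y)$, whose values of $H(0)$ differ by at least $c\min(1,h_q)^{\min(\beta,q)}$.*
3. *If $q=3$, the errors in statement 2 can be taken as $\pm\alpha(E_j-1)+(1-\alpha^2)^{1/2}Z_j$ for one $\alpha\in(0,1]$, with independent standard exponential $E_j$ and standard normal $Z_j$. If $h_3\le c$, we can take $\alpha=1$.*

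*Proof.* See Section A.4. □

Statement 3 shows that assuming more than three moments cannot improve the order. Up to sign, the errors with $\alpha=1$ are the gamma errors in the simulations of GI.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $|a_j|\le L$ for all $j$, and $\lambda_{\min}(\sum a_ja_j')\ge d/L$. Let $w^B$ be the Bartlett weights. With constants that also depend on $L$,*
$$\operatorname{Bias}(w^B)\asymp d^{-\min(\beta,2)/2},\qquad R_n(w^B)\asymp\inf_wR_n(w)\asymp G_n(d^{-1/2})+d^{-(1-1/q)\min(\beta,q)}.$$

*Proof.* See Section A.5. □

This answers the question of GI in the worst-case sense, for de-convolution with a cut-off. In the population, the normal approximation improves the order of the error for every $\beta>0$ and $q>2$, and no further improvement is possible from linear scores.

In samples, the gain depends on smoothness. Let $q=3$. The rate $n^{-\beta/(2\beta+p)}$ for an observed predictor is attainable exactly when $d$ is at least of order $n^{\max(2,\beta/2)/(2\beta+p)}$. The uncorrected bias is this small exactly when $d$ is at least of order $n^{\max(2,\beta)/(2\beta+p)}$. The two requirements coincide for $\beta\le2$.

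## 3. Choosing the Weights

Under the conditions of Corollary 1, the Bartlett weights are optimal in order. We now remove these conditions. Let
$$A_s=\min_{|v|=1}\Big(\sum_{j\le d}|a_j'v|^s\Big)^{1/s},\qquad q^*=\frac q{q-1}.$$

### 3.1. Errors with Unrelated Distributions

**Proposition 3.** *Suppose Assumptions 1 and 2 hold.*

1. *We have $\inf_wR_\infty(w)\asymp\min(1,1/A_{q^*})^{\min(\beta,q)}$. For $p=1$, the weights $w_j\propto\operatorname{sign}(a_j)|a_j|^{1/(q-1)}$ attain this order.*

*Now let the measurements be the first $d$ of an infinite sequence.*

2. *$H$ is asymptotically identified from some sequence of linear scores if and only if*
$$\sum_{j=1}^\infty|a_j'v|^{q^*}=\infty\quad\text{for all }v\ne0.\tag{2}$$
*In this case, $\inf_wR_n(w)\to0$ as $n,d\to\infty$ at any relative speed.*
3. *$H$ is asymptotically identified from the Bartlett scores if and only if (2) holds with the exponent $2$ in place of $q^*$. The same condition is equivalent to $\inf_w\operatorname{Bias}(w)\to0$.*

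*Proof.* See Section A.5. □

Since $q^*<2$, condition (2) is strictly weaker than factor determinacy. For one factor, positive loadings and $q=3$, the optimal weight on the unstandardized $j$'th measurement is proportional to $\lambda_j^{1/2}\psi_j^{-3/4}$. The Bartlett weight is proportional to $\lambda_j/\psi_j$.

### 3.2. Errors with a Common Distribution

**Assumption 3.** Suppose $p=1$ and all $a_j>0$. Suppose the $e_j$ are independent and identically distributed, independent of $(\xi,\eta)$, with mean zero, variance one and $\mathbb Ee_j^4\le M$.

Let $R_n^{\circ}(w)$ be the minimax risk with Assumption 3 in place of Assumption 2. The third cumulant of $r$ is now $\mathbb Ee_1^3\sum w_j^3$. Negative weights can cancel it without knowledge of the skewness. The same algebra underlies the use of negative time steps in composition methods for differential equations (Yoshida, 1990).

**Proposition 4.** *Suppose Assumptions 1 and 3 hold, and let $n\in\{1,2,\dots,\infty\}$.*

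1. *Every linear score has $R_n^\circ(w)\ge c\min\{1,G_n(\sigma)+h_4^{\min(\beta,4)}\}$. If $\sum w_j^3=0$, the estimator (1) with $q=4$ attains this order.*
2. *If all $w_j\ge0$, then $R_n^\circ(w)\asymp\min\{1,G_n(\sigma)+h_3^{\min(\beta,3)}\}$.*
3. *If $\sum a_j^{4/3}\ge9\max_ja_j^{4/3}$, then $\inf_wR^\circ_\infty(w)\asymp\min(1,1/A_{4/3})^{\min(\beta,4)}$.*

*Proof.* See Section A.6. □

### 3.3. Using All Measurements

Let $R^{\rm all}$ be the minimax error for $H(0)$ when the distribution of $(x_1,\dots,x_d,Y)$ is known. It bounds the performance of every procedure, including those based on nonlinear scores.

**Proposition 5.** *Let $p=1$, and suppose Assumption 1 and either Assumption 2 or Assumption 3. Then $R^{\rm all}\ge c\min(1,1/A_1)^\beta$. If $A_1\ge2\max_j|a_j|$, this order is attained using only $Y$ and two linear scores.*

*Proof.* See Section A.7. □

For bounded loadings, the side conditions in Propositions 4 (3) and 5 eventually hold whenever the corresponding series diverges. This gives the last two rows of Table 1.

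**Remark 1.** The two models in the lower bound of Proposition 5 have the same error distribution. Identification from a known error distribution, as in Proposition 1 of GI, therefore needs a condition on the zeros of its characteristic function.

## 4. Analytical Illustrations

**Example 1.** Let $p=1$, $q=3$ and $a_j=j^{-3/5}$. Then $\sum a_j^2\approx5.59$. For a standardized factor, the reliability of the Bartlett score increases to about $.85$. By Proposition 3 (3), no method identifies $H$ asymptotically from these scores.

The weights $w_j=j^{-3/10}/\sum_{i\le d}i^{-9/10}$ give
$$\sigma^2\asymp d^{1/5},\qquad h_3\asymp d^{-1/15}.$$
The reliability of this score tends to zero, and yet $R_\infty(w)\asymp d^{-\min(\beta,3)/15}\to0$.

Estimation is slow. Let $\beta\le3$ and $m=\lceil(\log n)^3\rceil$. Using the first $m$ measurements, Proposition 2 gives the risk $(\log n)^{-\beta/5}$. No linear score has a smaller order. Indeed, splitting $1=\sum w_ja_j$ at $m$ and applying Hölder's inequality to each part gives
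$$1\le C\big(h_3m^{1/15}+\sigma m^{-1/10}\big).$$
Thus $h_3\ge c(\log n)^{-1/5}$ or $\sigma\ge c(\log n)^{3/10}$, and Proposition 2 gives the lower bound in either case.

**Example 2.** Suppose Assumption 3 holds, all $a_j=1$, $d$ is a multiple of nine, and $\beta\ge4$. The Bartlett score is the mean of the measurements. Its uncorrected bias has order $d^{-1}$. The best population error obtainable from it, or from any score with non-negative weights, has order $d^{-2}$.

Now give every ninth measurement the weight $-3/d$, and the others the weight $3/(2d)$. Then
$$\sum w_j=1,\qquad \sum w_j^2=\frac3d,\qquad \sum w_j^3=0,\qquad \sum w_j^4=\frac{27}{2d^3}.$$
The error variance is tripled, while the population error falls to order $d^{-3}$. By Proposition 4 (3), no linear score does better.

## 5. Concluding Remarks

With independent errors and comparably informative measurements, the normal approximation proposed by GI is the best possible use of linear scores in order of worst-case error. For general loadings, identification of the trend is a strictly weaker requirement than determinacy of the factor, and the two are served by different weights.

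Our analysis has several limitations. Like GI's population analysis, it treats loadings and error variances as known. The bounds are worst-case orders with unspecified constants, so they do not contradict the good performance of uncorrected smoothers in GI's simulations. The least favorable models have polynomial latent tails and a structural residual that is not independent of $\xi$, and excluding such models could lower the risk. Propositions 4 and 5 concern one factor, and Proposition 5 concerns only the population.

## Appendix A. Technical and Mathematical Appendix

### A.1. Preliminaries

Let $\|\cdot\|$ be the supremum norm. Let $\mathcal B_T$ be the Banach space of bounded continuous functions whose distributional Fourier transform is supported in $\{|t|\le T\}$. Bernstein's inequality (Boas, 1954, Chapter 11), applied along lines, states that $\|v'\nabla u\|\le T|v|\,\|u\|$ for $u\in\mathcal B_T$. An increment over a distance $z$ of a $k$'th derivative of $u$ is therefore at most $T^k\min(2,Tz)\|u\|$. Hence
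$$[u]_s\le C_sT^s\|u\|,\qquad u\in\mathcal B_T,\ s>0.\tag{3}$$

If $\|u\|_{C^\beta}\le M$ and $T\ge1$, then
$$\|K_T*u-u\|\le CT^{-\beta},\qquad [K_T*u]_q\le CT^{\max(q-\beta,0)}.\tag{4}$$
The first bound is Taylor's formula, since $K_1$ is a Schwartz function with integral one and vanishing moments of all positive orders. The second is immediate for $\beta\ge q$. For $\beta<q$, choose $k$ with $1\le T/2^k<2$ and write
$$K_T*u=K_{T/2^k}*u+\sum_{0\le i<k}(K_{T/2^i}-K_{T/2^{i+1}})*u.$$
By (3) and the first bound, the first term has bounded seminorm, and the $i$'th summand has seminorm at most $C(T/2^i)^{q-\beta}$. Summing gives (4).

We also have
$$G_n(\sigma)\asymp T_n^{-\beta}.\tag{5}$$
To see this, put $y=\sigma T_n$ and $z=n\sigma^{2\beta+p}=y^{2\beta+p}e^{y^2}$. If $z\le e$, then $y\le1$, so $T_n^{2\beta+p}\asymp n$ and $\sigma\le1/T_n$. If $z>e$, then $y^2\asymp\log(e+z)$, while always $T_n^{2\beta+p}\le n$. Both cases give (5). In particular, $G_n$ is increasing in $\sigma$ up to constants.

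Next we construct the models used in the lower bounds. Let $N=p+3$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $k_0$ and $\omega$ be the probability densities proportional to $K_{1/2}^2$ and $\langle x\rangle^{-N}$, and put $f_0=k_0*\omega$. The transform $\mathcal Fk_0$ is non-negative and supported in the unit ball. So is $\mathcal Ff_0$, because $\omega$ is a scale mixture of normals. The inequality $\langle x+y\rangle\le\sqrt2\langle x\rangle\langle y\rangle$ gives $f_0(x)\asymp\langle x\rangle^{-N}$. Thus $f_0$ is an even density with finite second moments.

Suppose $\mathcal Fb$ is smooth, is supported in $\{|t|\le4\}$, and has all derivatives of order $0,\dots,2N$ bounded by $B$. Integration by parts gives $|b(x)|\le CB\langle x\rangle^{-2N}$. Together with (3), this shows for $T\ge1$ that
$$|f_0*b|\le CBf_0,\qquad |b(T\cdot)|\le CBf_0,\qquad \|T^{-\beta}b(T\cdot)\|_{C^\beta}\le CB.\tag{6}$$

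Given a density $f$ and a function $g$ with $|g|\le f/3$, let $\mathcal M(f,g)$ be the distribution of $(\xi,\eta)$ with density
$$\tfrac12\{f(x)+3y\,g(x)\},\qquad x\in\mathbb R^p,\ |y|\le1.\tag{7}$$
It has $H=g/f$, $\mathbb E\eta=\int g$ and $\mathbb E[\eta^2\mid\xi]=1/3$. Adding an independent error to $\xi$ convolves both $f$ and $g$ with the error distribution.

Finally, for a unit vector $v$, $T\ge1$ and a small constant $\delta>0$, define
$$\mathcal Fb_v(t)=\chi(t-3v)+\chi(t+3v),\qquad g_{v,T}=\delta T^{-\beta}b_v(T\cdot).$$
The transform $\mathcal Fg_{v,T}$ is non-negative and vanishes where $|v't|\le2T$. By (6), both $\mathcal M(f_0,0)$ and $\mathcal M(f_0,g_{v,T})$ satisfy Assumption 1. The first has $H=0$, and the second has $H(0)\asymp T^{-\beta}$.

### A.2. Three Lemmas

The first lemma combines Bernstein's inequality with the operator method of Trotter (1959). It is a supremum norm version of the classical relative error bound for characteristic functions of sums (see Petrov, 1975).

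**Lemma 1.** *Suppose Assumption 2 holds, or that Assumption 3 holds with $\sum w_j^3=0$ and $q=4$. Let $1\le T\le1/h_q$, and let $u$ be integrable with $\|u\|_{C^\beta}\le M$. Then*
$$\sup_x\big|\mathbb E(K_T^V*u)(x-r)-u(x)\big|\le C\big(T^{-\beta}+h_q^{\min(\beta,q)}\big).$$

*Proof.* Let $\gamma=0$ in the first case and $\gamma=\mathbb Ee_1^3$ in the second. On $\mathcal B_T$, define the commuting bounded operators
$$D_j=w_j'\nabla,\qquad P_j\phi=\mathbb E\phi(\cdot-w_je_j),\qquad Q_j=\exp(D_j^2/2-\gamma D_j^3/6).$$
Since $\|D_j\|\le T|w_j|\le1$, we have $\|Q_j^{-1}\|\le C$. We claim that
$$\|(P_j-Q_j)\phi\|\le C|w_j|^q[\phi]_q.\tag{8}$$
In the first case, $Q_j\phi=\mathbb E\phi(\cdot-w_jZ)$ for a standard normal $Z$. By Taylor's formula, both $P_j\phi$ and $Q_j\phi$ are within $C|w_j|^q[\phi]_q$ of $\phi+D_j^2\phi/2$. In the second case, both are within $C\|D_j^4\phi\|$ of $\phi+D_j^2\phi/2-\gamma D_j^3\phi/6$, by Taylor's formula for $P_j$ and the exponential series for $Q_j$. This proves (8).

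Put $U_j=Q_j^{-1}P_j$. By (8) and (3),
$$\|(U_j-I)\phi\|\le C|w_j|^q[\phi]_q,\qquad \|U_j\|\le1+C(T|w_j|)^q.$$
Every product of distinct $U_j$ therefore has norm at most $\exp(CT^qh_q^q)\le e^C$. The identity $\prod_jU_j-I=\sum_j(\prod_{i<j}U_i)(U_j-I)$ now gives
$$\Big\|\Big(\prod_jU_j\Big)\phi-\phi\Big\|\le Ch_q^q[\phi]_q.$$

In both cases $\gamma\sum D_j^3=0$, so $\prod Q_j^{-1}$ has Fourier multiplier $e^{t'Vt/2}$. For $\phi=K_T*u$, it follows that $(\prod U_j)\phi=\mathbb E(K_T^V*u)(\cdot-r)$. The result follows from (4) and $h_q^qT^{\max(q-\beta,0)}\le h_q^{\min(\beta,q)}$. □

**Lemma 2.** *If all errors are standard normal and $n<\infty$, the minimax risk over Assumption 1 is at least $c\min\{1,G_n(\sigma)\}$.*

*Proof.* Let $v$ be a unit eigenvector of $V$ with eigenvalue $\sigma^2$. Let $T=\max(1,T_n)$ and $g=g_{v,T}$, and let $\phi_V$ be the $N(0,V)$ density. We compare $\mathcal M(f_0,g)$ with $\mathcal M(f_0,0)$. By (7), and since $|g|\le C\delta T^{-\beta}f_0$, the chi-square divergence between the distributions of $(S,\eta)$ is
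$$3\int\frac{(g*\phi_V)^2}{f_0*\phi_V}\le C\delta T^{-\beta}\int|g*\phi_V|.$$
The matrix $V-\sigma^2vv'$ is positive semidefinite, and convolution with a probability distribution contracts $L^1$. Therefore
$$\int|g*\phi_V|\le\delta T^{-\beta-p}\int|\tilde b|,\qquad\text{where}\quad \mathcal F\tilde b(t)=\mathcal Fb_v(t)\,e^{-\sigma^2T^2(v't)^2/2}.$$
On the support of $\mathcal Fb_v$ we have $2\le|v't|\le4$. The derivatives of $\mathcal F\tilde b$ of order at most $2N$ are thus bounded by
$$C(1+\sigma T)^{4N}e^{-2\sigma^2T^2}\le Ce^{-\sigma^2T^2}.$$
Hence $\int|\tilde b|\le Ce^{-\sigma^2T^2}$, and the divergence is at most $C\delta^2T^{-2\beta-p}e^{-\sigma^2T^2}\le C\delta^2/n$.

For $n$ observations, the divergence is at most $e^{C\delta^2}-1$. For small $\delta$, the total variation distance is then at most $1/2$, and adding $r_\eta$ cannot increase it. For any estimator, the two risks sum to at least the difference in $H(0)$ times one minus this distance. This is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). The risk is therefore at least $cT^{-\beta}$, and (5) completes the proof. □

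The third lemma turns a difference between two error distributions into an exact failure of identification.

**Lemma 3.** *Let $0<\varepsilon\le1$. Suppose $r^0,r^1$ have characteristic functions with*
$$\varphi_0(t)=e^{\varepsilon\Theta(t/T)}\varphi_1(t).$$
*Here $\Theta$ is smooth, $\Theta(-s)=\overline{\Theta(s)}$, and $\Theta(s)=O(|s|^3)$ at zero. On the unit ball, suppose $|\Theta|\le1$ and that the derivatives of order at most $2N$ are bounded by $B$. Suppose also that $|\Theta(s_0)|\ge1/B$ for some $|s_0|\le1/4$.*

*There are $T_0\ge2$ and $c>0$, depending only on $B,p,\beta$, with the following property. If $T\ge T_0$, there exist $(\xi^0,\eta^0)$ and $(\xi^1,\eta^1)$, independent of the errors, satisfying Assumption 1 and having the same covariance matrix, such that*
$$(\xi^0+r^0,\eta^0)\overset d=(\xi^1+r^1,\eta^1),\qquad H^1(0)-H^0(0)\ge c\,\varepsilon T^{-\beta}.$$

*Proof.* Constants in this proof may depend on $B$. Put $m=e^{\varepsilon\Theta}$ and $\mu=(m-1)/\varepsilon$. On the unit ball, $m$, $\mu$ and their derivatives of order at most $2N$ are bounded by $C$. There we also have $|\mu|\ge|\Theta|/4$, since $|e^z-1|\ge|z|/4$ for $|z|\le1$. As $|\Theta|\ge1/(2B)$ on a ball of radius $c$ around $s_0$,
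$$\int\chi|\mu|^2\ge c.\tag{9}$$

*The densities.* Let $\mathcal F\rho(t)=\varepsilon\chi(t/2)\mu(t/T)$ and $f_1=f_0+f_0*\rho$. Then $f_1$ is real and
$$\mathcal Ff_1(t)=m(t/T)\mathcal Ff_0(t).$$
Since $\mu(0)=0$, the function $\mathcal F\rho$ and its derivatives of order at most $2N$ are bounded by $C\varepsilon/T$. For $T_0$ large, (6) gives
$$|f_1-f_0|\le C\varepsilon T^{-1}f_0\le f_0/2.\tag{10}$$
Because $m(s)=1+O(|s|^3)$, the function $f_1$ is a probability density with the same first and second moments as $f_0$. It lies in $\mathcal B_1$, so (3) and (10) bound its Hölder norm by a constant depending only on $p$ and $\beta$.

*The trends.* Define real functions $b_0,b_1,g_0,g_1$ by
$$\mathcal Fb_0=\chi\bar\mu,\qquad \mathcal Fb_1=\chi\bar\mu\,m,\qquad g_i=\delta T^{-\beta}b_i(T\cdot).$$
For small $\delta$, (6) and (10) give $|g_i|\le f_i/3$ and $\|g_i\|_{C^\beta}\le1$. Both $\mathcal Fg_i$ vanish to third order at zero, so $\int g_i=0$ and $\int xg_i(x)\,dx=0$. Hence the distributions $\mathcal M(f_i,g_i)$ satisfy Assumption 1 and have the same covariance matrix.

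*Equivalence.* By construction,
$$\varphi_1\mathcal Ff_1=\varphi_0\mathcal Ff_0,\qquad \varphi_1\mathcal Fg_1=\varphi_0\mathcal Fg_0.$$
By (7), the two observable distributions agree.

*Separation.* Fourier inversion and (9) give
$$g_1(0)-g_0(0)=\delta\varepsilon T^{-\beta}(2\pi)^{-p}\int\chi|\mu|^2\ge c\,\delta\varepsilon T^{-\beta}.$$
Using (10) and $|g_0(0)|\le C\delta T^{-\beta}$, we get
$$H^1(0)-H^0(0)=\frac{g_1(0)-g_0(0)}{f_1(0)}+g_0(0)\frac{f_0(0)-f_1(0)}{f_0(0)f_1(0)}\ge\delta\varepsilon T^{-\beta}\Big(c-\frac CT\Big).$$
Increasing $T_0$ completes the proof. □

### A.3. Proof of Proposition 1

Since $\mathbb Er=0$ and $\mathbb E|r|^2\le p\sigma^2$, Taylor's formula gives $|\mathbb Eu(-r)-u(0)|\le C\sigma^{\min(\beta,2)}$ for $u=f,g$. As $f(0)\ge1/M$, the upper bound follows for small $\sigma$. For other $\sigma$ it is trivial.

For the lower bound, take normal errors and $\mathcal M(f_0,g)$, where $g=g_{v,T}$ and $v$ is as in Lemma 2. The transforms of $g$ and $f_0$ are non-negative. Their supports give
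$$0\le(g*\phi_V)(0)\le e^{-2\sigma^2T^2}g(0),\qquad (f_0*\phi_V)(0)\ge e^{-\sigma^2/2}f_0(0).$$
Thus $H_w(0)\le e^{-\sigma^2T^2}H(0)$, and $\operatorname{Bias}(w)\ge cT^{-\beta}\min(1,\sigma^2T^2)$ for all $T\ge1$. Take the better of $T=1$ and $T=\max(1,1/\sigma)$. □

### A.4. Proof of Proposition 2

*Statement 1, upper bound.* If $T<1$, the claimed order is a constant by (5), and $|H(0)|\le M^2$. Suppose $T\ge1$. Since $K_T^V$ is even, $\mathbb E\hat g=\mathbb E(K_T^V*g)(-r)$, so Lemma 1 bounds the bias. Assumption 1 and Plancherel's identity give
$$\operatorname{Var}\hat g\le\frac Cn\int(K_T^V)^2\le\frac CnT^pe^{\sigma^2T^2}\le CT^{-2\beta},$$
where the last step uses $T\le T_n$. The same bounds hold for $\hat f$. Further,
$$|\hat H-H(0)|\le M|\hat g-g(0)|+M^3|\hat f-f(0)|.\tag{11}$$
Here $h_q\le1$, so $T^{-\beta}\le T_n^{-\beta}+h_q^{\min(\beta,q)}$. The upper bound follows from (5).

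*Statement 2.* Measurements with $w_j=0$ do not affect $S$. We give them the error distribution of any other measurement and omit them below. Write $h=h_q$ and $\nu_j=(|w_j|/h)^q$, so that $\sum\nu_j=1$.

Each $w_j$ has a coordinate of absolute value at least $|w_j|/\sqrt p$. Hence there is a $k$ such that the indices with $|w_{jk}|\ge|w_j|/\sqrt p$ have total $\nu$-mass at least $1/p$. Let $\tau_j=1$ if $w_{jk}\ge0$ and $\tau_j=-1$ otherwise. Put $v_j=\tau_jw_j/|w_j|$.

For $T>0$, let
$$\varepsilon=\min\{1,(hT)^q\},\qquad \kappa_j=\varepsilon\nu_j,\qquad \alpha_j=\frac1{T|w_j|}.$$
Then $\kappa_j\le1$ and $\kappa_j\alpha_j^q=\varepsilon/(hT)^q\le1$. These two bounds imply $\kappa_j\alpha_j^2\le1$. Let $\Gamma_j$ be gamma distributed with shape $\kappa_j$ and scale one, let $Z_j$ be standard normal, and let all these variables be independent. Define
$$e_j^1=\tau_j\alpha_j(\Gamma_j-\kappa_j)+(1-\kappa_j\alpha_j^2)^{1/2}Z_j,\qquad e_j^0=-e_j^1.$$
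These errors have mean zero and variance one. From $|z|^q\le z^2+z^4$ we get
$$\mathbb E|\Gamma_j-\kappa_j|^q\le7\kappa_j+3\kappa_j^2\le10\kappa_j.$$
The $q$'th absolute moments of the errors are thus bounded by an absolute constant, and Assumption 2 holds.

Let $\vartheta(z)=z-\arctan z$. The characteristic function of $\Gamma_j-\kappa_j$ is $(1+z^2)^{-\kappa_j/2}e^{-i\kappa_j\vartheta(z)}$. The score errors $r^i=\sum w_je_j^i$ therefore satisfy $\varphi_0(t)=e^{\varepsilon\Theta(t/T)}\varphi_1(t)$, where
$$\Theta(s)=2i\sum_j\nu_j\ell_j^{-3}\vartheta(\ell_jv_j's)\tag{12}$$
and all $\ell_j=1$.

We check the conditions of Lemma 3 for arbitrary $\ell_j\in(0,1]$. The function $\vartheta$ is odd, $|\vartheta(z)|\le|z|^3/3$, and $\vartheta(z)/z^3$ is smooth. This gives the symmetry, the behavior at zero, $|\Theta|\le2/3$ on the unit ball, and derivative bounds depending only on $p$. Let $s_0$ be one quarter of the $k$'th unit vector. All $v_j's_0$ are non-negative, and $\vartheta(z)\ge z^3/4$ on $[0,1/2]$. Hence
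$$|\Theta(s_0)|\ge(2p)^{-1}(4\sqrt p)^{-3}.$$

Lemma 3 now gives, for every $T\ge T_0$, two models with the same distribution of $(S,Y)$, the same covariance matrix of the measurements, and
$$|H^1(0)-H^0(0)|\ge cT^{-\beta}\min\{1,(hT)^q\}.\tag{13}$$
If $h>1/T_0$, the choice $T=T_0$ gives a constant. Otherwise, $T=T_0$ gives $ch^q$ and $T=1/h$ gives $ch^\beta$. The better of these two choices proves statement 2.

*Statement 1, lower bound.* Statement 2 gives $R_n(w)\ge c\min(1,h_q)^{\min(\beta,q)}$ for all $n$. Lemma 2 gives the other term.

*Statement 3.* Keep $\varepsilon,\nu_j,\tau_j,v_j$ as above, with $q=3$. Put $\alpha=\min\{1,1/(hT)\}$ and
$$e_j^1=\tau_j\alpha(E_j-1)+(1-\alpha^2)^{1/2}Z_j,\qquad e_j^0=-e_j^1.$$
Let $\ell_j=\alpha T|w_j|$, so that $\ell_j^3=\varepsilon\nu_j\le1$. The ratio of characteristic functions is $\exp\{2i\sum_j\vartheta(\ell_jv_j't/T)\}$. This equals $e^{\varepsilon\Theta(t/T)}$ with $\Theta$ as in (12), so (13) holds again. If $h\le1/T_0$, both choices of $T$ give $\alpha=1$. □

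### A.5. Proofs of Corollary 1 and Proposition 3

We first show that
$$\min_w\sigma=1/A_2,\qquad 1/A_{q^*}\le\min_wh_q\le p/A_{q^*}.\tag{14}$$
For a unit vector $v$, we have $1=\sum_j(v'w_j)(a_j'v)$. Hölder's inequality gives both lower bounds. The Bartlett score has $V=(\sum a_ja_j')^{-1}$, so its $\sigma$ equals $1/A_2$.

For the remaining bound, consider the subspace $\{(a_j'v)_{j\le d}:v\in\mathbb R^p\}$ with the $\ell^{q^*}$ norm. The functional that returns the $k$'th coordinate of $v$ has norm at most $1/A_{q^*}$. By the Hahn–Banach theorem, it is represented by a vector $(w_{jk})_{j\le d}$ of $\ell^q$ norm at most $1/A_{q^*}$. These $p$ vectors form a linear score with $h_q\le p/A_{q^*}$.

*Corollary 1.* Since $A_s\le Ld^{1/s}$, every score has $\sigma\ge d^{-1/2}/L$ and $h_q\ge d^{1/q-1}/L$. The Bartlett score has $\sigma^2\le L/d$ and $|w_j|\le L^2/d$, so it attains both orders. Apply Propositions 1 and 2, and the monotonicity noted after (5). □

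*Proposition 3, statement 1.* Combine (14) with Proposition 2. For $p=1$, the stated weights give equality in Hölder's inequality.

*Statement 2.* For each $z>0$, the sets $\{v:|v|=1,\ \sum_{j\le d}|a_j'v|^s\le z\}$ are compact and decrease in $d$. Hence $A_s\to\infty$ if and only if $\sum_j|a_j'v|^s=\infty$ for all $v\ne0$. With statement 1, this proves the equivalence.

A fixed score remains available for larger $d$ by adding zero weights, and its $G_n(\sigma)$ tends to zero as $n\to\infty$. Under (2), the fixed score can be chosen with arbitrarily small $h_q$. The last claim follows from Proposition 2.

*Statement 3.* The Bartlett covariance matrices $V_d$ decrease to a limit $V_\infty$, which is zero exactly when $A_2\to\infty$. If $V_\infty=0$, then $h_q\le(\operatorname{tr}V_d)^{1/2}\to0$. Otherwise $V_\infty a_j\ne0$ for some $j$, because the loadings span $\mathbb R^p$. In that case
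$$h_q\ge|V_da_j|\to|V_\infty a_j|>0.$$
Proposition 2 gives the first claim. Proposition 1 and (14) give the second. □

### A.6. Proof of Proposition 4

*Statement 1.* The upper bound follows as in Section A.4, using the second case of Lemma 1. Lemma 2 supplies the term $G_n(\sigma)$ in the lower bound.

For the other term, let $h=h_4$ and
$$\nu_j=(w_j/h)^4,\qquad \alpha=\min\{1,1/(hT)\},\qquad \varepsilon=(\alpha hT)^4,\qquad \ell_j=\alpha T|w_j|.$$
Take $e_j^1=Z_j$ and $e_j^0=\alpha X_j+(1-\alpha^2)^{1/2}Z_j$, where the $X_j$ are independent Laplace variables with variance one. Both choices satisfy Assumption 3. With $\varpi(z)=z^2/2-\log(1+z^2/2)$, we have $\varphi_0(t)=e^{\varepsilon\Theta(t/T)}\varphi_1(t)$ for
$$\Theta(s)=\sum_{j:w_j\ne0}\nu_j\ell_j^{-4}\varpi(\ell_js).$$
The function $\varpi(z)/z^4$ is smooth and even, and lies between $1/12$ and $1/8$ for $|z|\le1$. Since $\ell_j\le1$, Lemma 3 applies and gives (13) with $q=4$. Choose $T$ as before.

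*Statement 2.* If all weights are non-negative, then all $\tau_j=1$ in the proof of Proposition 2 (3). The errors used there are then identically distributed with bounded fourth moments. Together with Lemma 2, this gives the lower bound. The upper bound follows from Proposition 2, since Assumption 3 implies Assumption 2 with $q=3$.

*Statement 3.* Hölder's inequality gives $h_4\ge1/A_{4/3}$ for every score. By statement 1, it remains to find a score with $\sum w_j^3=0$ and $h_4\le6/A_{4/3}$.

Order the loadings decreasingly. Let $J=\{1,10,19,\dots\}\cap\{1,\dots,d\}$ and $W=\sum_ja_j^{4/3}$. By the ordering,
$$\theta^3:=\frac{\sum_{j\notin J}a_j}{\sum_{j\in J}a_j}\le8,\qquad \sum_{j\in J}a_j^{4/3}\le a_1^{4/3}+\frac W9\le\frac{2W}9.$$
Put $u_j=a_j^{1/3}$ for $j\notin J$ and $u_j=-\theta a_j^{1/3}$ for $j\in J$. Then $\sum u_j^3=0$ and $\sum u_j^4\le16W$, while
$$\sum_ju_ja_j=W-(1+\theta)\sum_{j\in J}a_j^{4/3}\ge W/3.$$
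The score with weights $w_j=u_j/\sum_iu_ia_i$ has $h_4\le6W^{-3/4}=6/A_{4/3}$. □

### A.7. Proof of Proposition 5

*Lower bound.* Let all errors have the density $k_0$, rescaled to have variance one. All its moments are finite, and its characteristic function $\varphi$ vanishes outside an interval $[-t_0,t_0]$. Let $T=\max(1,t_0A_1)$ and $g=g_{1,T}$.

Compare $\mathcal M(f_0,g)$ with $\mathcal M(f_0,0)$. By (7), the difference between the densities of $(x_1,\dots,x_d,\eta)$ at $\eta=y$ has Fourier transform, in the first $d$ coordinates,
$$\tfrac32\,y\ \mathcal Fg\Big(\sum_ja_jt_j\Big)\prod_j\varphi(t_j).$$
If the product is non-zero, then $|\sum a_jt_j|\le t_0A_1\le T$, and $\mathcal Fg$ vanishes there. The two distributions are therefore equal, while the values of $H(0)$ differ by at least $cT^{-\beta}$.

*Upper bound.* Assign the measurements one at a time to whichever of two groups currently has the smaller sum of $|a_j|$. The final sums differ by at most $\max_j|a_j|$, so both are at least $T:=A_1/4$. For the groups $I_1,I_2$, put
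$$S_i=\frac{\sum_{j\in I_i}\operatorname{sign}(a_j)x_j}{\sum_{j\in I_i}|a_j|}=\xi+r_i.$$
The characteristic function of a standardized variable has real part at least $1/2$ on $[-1,1]$. Hence the characteristic functions $\varphi_1,\varphi_2$ of $r_1,r_2$ have no zeros on $[-T,T]$. On this interval, independence and $\mathbb E\xi=0$ give the Kotlarski-type identity
$$\frac{\varphi_1'(t)}{\varphi_1(t)}=\frac{i\,\mathbb E[S_1e^{it(S_1-S_2)}]}{\mathbb Ee^{it(S_1-S_2)}}.$$
Since $\varphi_1(0)=1$, this determines $\varphi_1$ on $[-T,T]$. There it also determines
$$\mathcal Ff(t)=\frac{\mathbb Ee^{itS_1}}{\varphi_1(t)},\qquad \mathcal Fg(t)=\frac{\mathbb E[Ye^{itS_1}]}{\varphi_1(t)}.$$
Thus $(K_T*f)(0)$ and $(K_T*g)(0)$ are functionals of the distribution of $(S_1,S_2,Y)$. For $T\ge1$, use them as $\hat f$ and $\hat g$ in the ratio in (1). By (4) and (11), the error is at most $CT^{-\beta}$. For $T<1$, use the estimate zero. □
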